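# Lower Bounds for Index Heuristics That Minimize Cost in Restless Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Witter and Hellerstein introduced the problem of meeting a reward threshold at minimum cost in a Restless Multi-Armed Bandit (RMAB). They showed that the greedy Whittle index heuristic can lose a factor of $n$ on $n$ arms, and they proposed a heuristic that uses several indices. We ask how much any choice of $k$ indices can improve on this factor. We consider unit costs and non-negative rewards. The optimal policy must meet the threshold with a fixed probability $\rho<1$, and the heuristic with probability $\rho-\varepsilon$.

For small fixed $\varepsilon>0$, every heuristic that activates the top arms of $k$ index rankings loses a factor of $\Omega(n^{1/(k+1)})$, even on single-state arms. Every finite set of indices loses $\Omega(\log(1/\varepsilon))$ once $n\ge\log^2(1/\varepsilon)$, and loses $\Omega(n)$ when $\varepsilon=0$. These bounds are unconditional. All three are tight when states are observed and transitions do not depend on actions. In this setting quantile indices help attain the ratio $O(\log(1/\varepsilon))$, whereas the truncated reward heuristic loses $\Omega(\min\{n,1/\varepsilon\})$.

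## 1 Introduction

A Restless Multi-Armed Bandit (RMAB) consists of $n$ Markov Decision Processes (MDPs), some of which an agent activates at each time step. Optimal control is PSPACE-hard [PT99], so the usual approach is to give each MDP a score, such as the Whittle index [Whi88], and activate those with the highest scores. The appeal of an index is that it is computed from one MDP at a time.

Witter and Hellerstein [WH24] brought this approach to the *minimization problem*, where the agent must collect reward $R$ at every step as cheaply as possible. On an instance with single-state MDPs and unit costs, they showed that following the Whittle index costs $n$ times the optimum. They proposed a remedy that computes one index for each of several truncations of the rewards.

Their example leaves open whether the fault lies with the Whittle index or with indices in general. The value of an MDP depends on how far the *other* MDPs fall short of $R$, and an index cannot see this shortfall. Consider a utility that has one large generator and must contract with backup suppliers.

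**A Small Shortfall.** If the generator only misses demand narrowly, the best supplier is small and reliable.

**A Large Shortfall.** If the generator misses by a lot, small suppliers are useless. A large supplier is better even if it rarely delivers.

**An Uncertain Shortfall.** If shortfalls of many sizes occur, the best supplier may be one that is fairly good at every size and the best at none.

We turn these three situations into lower bounds for arbitrary indices.

### 1.1 Our Contributions

We study heuristics that rank the MDPs by $k$ indices and activate a prefix of each ranking. The indices are arbitrary. The prefix lengths may be chosen with full knowledge of the instance and unlimited computation. Costs are unit and rewards are non-negative. The optimal policy succeeds with a fixed probability $\rho\in(0,1)$, and the heuristic is allowed a sufficiently small slack $\varepsilon$ in this probability.

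Our first and main contribution is a lower bound in terms of $n$, $k$ and $\varepsilon$ that holds for single-state MDPs (Theorem 3). The proof uses Ramsey's theorem to find instances on which every index can be fooled in the same way as a single quantile of the reward.

Our second contribution is that every finite set of indices loses a factor linear in $n$ if there is no slack, or if actions can affect transitions (Theorem 4).

Our third contribution is an instance on which the truncated reward heuristic of [WH24] loses $\Omega(\min\{n,1/\varepsilon\})$, however many truncation scales it uses (Claim 5).

Our fourth contribution is a heuristic for instances with observed states and action-independent transitions (Theorem 8). On these instances, our bounds determine the best possible ratio in the following regimes.

| Regime | Best ratio with $k$ indices |
|---|---|
| $\varepsilon=0$, any finite $k$ | $\Theta(n)$ |
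| $\varepsilon>0$ fixed, any $k$ | $\Theta(n^{1/(k+1)})$ |
| $k$ fixed | $\Theta\big(\min\{n,\ (\tfrac n\varepsilon\log\tfrac1\varepsilon)^{1/(k+1)}\}\big)$ |
| $k\ge\log\frac n\varepsilon$ and $n\ge\log^2\frac1\varepsilon$ | $\Theta(\log\frac1\varepsilon)$ |

With fixed slack, the best single index therefore improves the factor $n$ of [WH24] to $\Theta(\sqrt n)$. Moreover, $\Theta(\log n)$ indices are necessary and sufficient for a constant ratio.

### 1.2 Related Work

**The Minimization Problem.** The closest work is [WH24]. Their Theorem 5 shows that bi-criteria approximation is PSPACE-hard for general MDPs, and their Claim 9 is the factor $n$ example. The first result does not apply to single-state MDPs, and the second concerns one particular index.

**Truncated Rewards.** Truncation at many scales was developed in [ENS17, JLLS20, GGN22]. Theorem 3.1 of [GGN22] finds a set of cost $O(\frac1\varepsilon\log\frac1\varepsilon)\cdot B$ whose reward is, with probability $1-\varepsilon$, at least that of any given policy of cost $B$. Their guarantee allows general costs and adaptive policies. Our Lemma 7 assumes unit costs and compares only the reward distributions of fixed sets, which is all the minimization problem needs. In exchange, it lowers the factor to $O(\log\frac1\varepsilon)$. Our scale index is a per-MDP form of the critical scale in [JLLS20, GGN22].

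**Test Scores.** Kleinberg and Raghu [KR18] studied the selection of a team by one score per candidate. They gave constant-factor guarantees for some objectives and impossibility results for others. Quantile-based scores also appear in [SVY21, MNPR20]. These works maximize the expected value of a team of given size. We are not aware of an earlier tradeoff between the number of scores and the cost of meeting a threshold.

**Orderings and Ramsey Theory.** Building an instance after seeing the algorithm's ordering is the standard way to prove lower bounds for priority algorithms [BNR03]. Our Lemma 10 is a weak form of Leeb's theorem that linear orders on tuples become lexicographic on a suitable subset (see [Prö13]). We prove the form we need.

## 2 RMAB Definition and Notation

Each MDP $i\in[n]$ has a finite state space, and the agent observes its state. The passive action has no cost and no reward. The active action costs $1$ and gives a random reward $X_i\ge0$ whose distribution depends on the state of MDP $i$. Rewards are independent given the states. Costs are discounted by $\beta\in(0,1)$ over an infinite horizon.

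We call an instance *exogenous* if its transitions do not depend on the actions. Instances with single-state MDPs are exogenous.

Write $X(A)=\sum_{i\in A}X_i$ and let $R>0$ be the threshold. A set $A$ is *$\rho$-feasible* in a state if $\Pr(X(A)\ge R)\ge\rho$. A policy maps states to sets, and it is $\rho$-feasible if it activates a $\rho$-feasible set in every state it reaches. We only consider instances that have such a policy, and we write $\mathrm{OPT}_\rho$ for the least expected discounted cost of one.

**Problem 1** (Minimization with Slack). *Let $\alpha\ge1$ and $0\le\varepsilon<\rho$. A policy has ratio $\alpha$ with slack $\varepsilon$ if it is $(\rho-\varepsilon)$-feasible and its expected discounted cost is at most $\alpha\cdot\mathrm{OPT}_\rho$.*

The bi-criteria problem of [WH24] is the case $\rho=1$. On exogenous instances, that case is solved by ranking the MDPs by their smallest possible reward. Unless we say otherwise, we fix $\rho\in(0,1)$, set $\gamma=\min\{\rho,1-\rho\}$, and assume
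$$n\ge4,\qquad 0<\varepsilon\le\gamma^2/32 .$$
Hidden constants may depend on $\rho$. Logarithms have base $2$.

## 3 The Limits of Index Heuristics

**Definition 2** ($k$-Index Heuristic). *An index is a real-valued function of one MDP and its current state. It may also depend on $n,R,\rho,\varepsilon$ and $\beta$. It ranks the MDPs from highest to lowest value, with ties broken by position in the input. A $k$-index heuristic has $k\ge1$ indices. In every state, it activates a union of $k$ prefixes, one from each ranking. The prefixes may be empty, and their lengths may depend arbitrarily on the instance and the state.*

The greedy heuristic of [WH24] is a $1$-index heuristic. Their truncated reward heuristic has one index for each truncation scale.

We state our bounds in terms of
$$L=\log\frac1\varepsilon,\qquad g=\Big(\frac{nL}{\varepsilon}\Big)^{1/(k+1)},\qquad \Phi=g\Big(1+\frac{L}{\log 2g}\Big),\qquad \kappa=\min\Big\{k,\log\frac n\varepsilon\Big\}.$$

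**Theorem 3.** *Suppose a $k$-index heuristic has ratio $\alpha$ with slack $\varepsilon$ on all instances with $n$ single-state MDPs. Then $\alpha=\Omega(\min\{\Phi,\ n/\kappa\})$.*

*Proof Outline.* We first explain the bound $\Omega(n^{1/(k+1)})$. Let $d=\lfloor(n/(k+1))^{1/(k+1)}\rfloor$, and suppose $d\ge2$. For $j=0,\dots,k$, an MDP of type $j$ pays $Rn^{j-k-1}$ with probability $d^{-j}$ and nothing otherwise. There are $k+1$ types, so some type $j$ is the favorite of no index.

Take $d^j$ copies of type $j$ and $d^{k+1}$ copies of every other type. Add an *anchor* MDP that, with constant probability, falls short of $R$ by exactly the reward of type $j$. The copies of type $j$ cover this shortfall with constant probability, but the heuristic must pay for $d^{k+1}$ other MDPs to reach them. Lower types are too small to help, and it takes $\Omega(d^{j+1})$ MDPs of higher types to do a comparable job. The ratio is therefore $\Omega(d)$.

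For the full bound, we hide an MDP that is useful at many scales. Ramsey's theorem lets us assign each index one probability level, its *mark*, such that the index prefers a decoy which is competitive only at that level. An anchor with a random shortfall then adds up the losses from many gaps between consecutive marks. Since $k$ marks must span a range of probabilities of about $nL/\varepsilon$, a typical gap loses a factor of $g$. One instance can exploit about $1+L/\log 2g$ gaps. ∎

The full proof appears in Appendix A. Its rewards span a very large range, because it uses Ramsey's theorem. The rewards in the simpler construction above span a range of only $n^{O(k)}$.

We next show that a sublinear ratio requires both slack and a restriction on the transitions.

**Theorem 4.** *The following hold for every finite $k$ and every $k$-index heuristic.*

*(a) With $\varepsilon=0$, its ratio on single-state MDPs is at least $\lfloor n/2\rfloor/2$.*

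*(b) For any $0\le\varepsilon<\rho\le1$, its ratio on deterministic MDPs with action-dependent transitions is at least $(1-\beta)\lfloor n/2\rfloor/3$.*

*Proof.* Both parts use MDP types $z=2,\dots,Z$, which we list in the input in order of type. Color each pair $z<z'$ by the set of indices that rank $z$ above $z'$ in the initial state. For large $Z$, Ramsey's theorem gives a monochromatic triple $z_1<z_2<z_3$. Every index then ranks $z_1$ or $z_3$ above $z_2$.

Take one *target* of type $z_2$, one anchor, and $\lfloor n/2\rfloor-1$ copies each of types $z_1$ and $z_3$. If $n$ is odd, add an MDP with no reward. In the initial state, any union of prefixes that contains the target has at least $\lfloor n/2\rfloor$ members.

(a) Type $z$ pays $Rn^{-z}$ with probability $n^{z-Z}$. Let $p=n^{z_2-Z}$. The anchor pays $R-Rn^{-z_2}$ with probability $\gamma$, pays $R$ with probability $\rho-\gamma p$, and otherwise pays nothing. The anchor and target form a $\rho$-feasible set of size $2$.

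The MDPs other than the anchor cannot reach $R$ together, and the copies of type $z_3$ cannot reach $Rn^{-z_2}$ together. So a set without the target succeeds with probability at most $\rho-\gamma p+\gamma\cdot\frac n2\cdot\frac pn<\rho$. The heuristic must activate the target.

(b) Type $z$ pays $R/2$ at step $z$ if it is active at steps $1$ and $z$. It pays nothing otherwise. The anchor pays $R$ whenever it is active, except that it pays $R/2$ at step $z_2$. Activating the anchor always and the target twice meets the threshold surely, at cost at most $3/(1-\beta)$. A policy that skips the target at step $1$ surely fails at step $z_2$. ∎

## 4 Truncation vs Quantiles

The truncated reward heuristic uses more indices as the rewards grow, so Theorem 3 does not tell the whole story for it. For a single-state MDP, its index at scale $\tau$ is $\mathbb E\min\{X/\tau,1\}$. Every such index prefers a sure reward to a gamble with a smaller mean, but the gamble is sometimes the right choice.

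**Claim 5.** *There is an instance with single-state MDPs and integer rewards on which every $(\rho-\varepsilon)$-feasible union of prefixes of the rankings by $\mathbb E\min\{X/\tau,1\}$, over any set of scales $\tau>0$, costs at least $\min\{n/2,\ \gamma/(4\varepsilon)\}$ times the optimum. For $\varepsilon=0$ the factor is $n/2$.*

*Proof.* Let $R=2n$ and $d=\min\{n-1,\lceil\gamma/(2\varepsilon)\rceil-1\}$, with $d=n-1$ if $\varepsilon=0$. There are $n-2$ sure MDPs that always pay $1$. A target pays $d$ with probability $1/(2d)$ and nothing otherwise. An anchor pays $R-d$ with probability $\gamma$, pays $R$ with probability $\rho-\gamma/(2d)$, and otherwise pays nothing. The anchor and target form a $\rho$-feasible set of size $2$.

Every feasible set contains the anchor. Since $\gamma/(2d)>\varepsilon$, it also contains the target or $d$ sure MDPs. At every scale, the index of the target is at most $\frac12\min\{1/\tau,1\}$, which is half the index of a sure MDP. A prefix that contains the target therefore contains all the sure MDPs. In either case, the set has at least $d+1\ge\min\{n,\gamma/(2\varepsilon)\}$ members. ∎

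A large scale gives the untruncated ranking, so Claim 5 applies to all three minimization heuristics of [WH24]. To do better, we pair truncation with an index that favors gambles.

**Definition 6** (Scale and Quantile Indices). *For $p\in(0,1)$, and with $\sup\emptyset=0$, let*
$$\sigma_p(X)=\sup\{\tau>0:\mathbb E\min\{X/\tau,1\}\ge p\},\qquad q_p(X)=\sup\{t>0:\Pr(X\ge t)\ge p\}.$$

## 5 Heuristics That Match the Lower Bound

Algorithm 1 builds a set that competes with every set of $m$ MDPs. One scale index covers the competitor's typical rewards, and a sequence of quantile indices covers its rare large rewards. Splitting rewards into truncated and exceptional parts is a standard idea [KRT00].

> **Algorithm 1** Scale and Quantile Selection
>
> **Input:** The current reward distributions and a size $m\ge1$
>
> **Parameters:** Levels $\frac12\ge p_0>p_1>\dots>p_J>0$, where $J\ge0$
>
> **Output:** Selected MDPs $A$
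>
> 1. $H\leftarrow 2mp_0+L+2$.
> 2. $A_0\leftarrow$ the first $m+\lceil4H/p_0\rceil$ MDPs in the ranking by $\sigma_{p_0}$.
> 3. For $j=1,\dots,J$: $A_j\leftarrow$ the first $m+m\lceil2p_{j-1}/p_j\rceil$ unselected MDPs in the ranking by $q_{p_j}$.
> 4. Return $A=A_0\cup\dots\cup A_J$, or $A=[n]$ if the MDPs ran out.

Each step skips only MDPs that were already selected, so $A$ is a union of prefixes.

**Lemma 7.** *Algorithm 1 returns a set of size $O\big(m+L/p_0+m\sum_{j=1}^Jp_{j-1}/p_j\big)$. If $p_J\le\varepsilon/(2m)$, then for every set $T$ with $|T|\le m$ and every threshold $R$,*
$$\Pr(X(A)\ge R)\ \ge\ \Pr(X(T)\ge R)-\varepsilon .$$

For example, the levels $p_j=2^{-j}/(2m)$ with $J=\lceil L\rceil$ give a set of size $O(m\log\frac1\varepsilon)$.

Our heuristic builds one candidate set for each $m\in[n]$, using levels from a fixed list, and activates the smallest $(\rho-\varepsilon)$-feasible candidate. Like the heuristics of [WH24], it needs a test for feasibility.

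**Theorem 8.** *On exogenous instances, there is a $k$-index heuristic whose ratio with slack $\varepsilon$ is*
$$O\big(\Phi+g\cdot\min\{k,\ \log 2g,\ L/\varepsilon\}\big).$$

The second term is $O(\Phi)$ whenever one of $k$, $g$ and $1/\varepsilon$ is bounded. Let $\alpha^*$ be the infimum of the ratios of $k$-index heuristics on exogenous instances with $n$ MDPs.

**Corollary 9.**

*(a) For fixed $\varepsilon$, $\alpha^*=\Theta(n^{1/(k+1)})$ uniformly in $n$ and $k$.*

*(b) For fixed $k$, $\alpha^*=\Theta(\min\{n,g\})$ uniformly in $n$ and $\varepsilon$.*

*(c) If $k\ge\log(n/\varepsilon)$ and $n\ge L^2$, then $\alpha^*=\Theta(L)$.*

*(d) If $\varepsilon\ge1/n$, then for every $k$, $\alpha^*$ is $\Omega(\min\{n,\Phi\})$ and $O(\min\{n,\Phi\log 2g\})$.*

We prove Lemma 7 and Theorem 8 in Appendix B, and Corollary 9 in Appendix C.

## 6 Conclusion

We showed that the failure of the Whittle index for the minimization problem is shared by every index. For unit costs and exogenous instances, we determined how much can be recovered by adding indices and slack. Our bounds match when $k$ or $\varepsilon$ is fixed, and when both $k$ and $n$ are large. For $\varepsilon\ge1/n$, a gap of at most $O(\log 2g)$ remains between these regimes. Our upper bounds do not cover general costs, or hidden Markov chains whose belief states depend on the actions. Both are natural next steps.

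## A Proof of the Lower Bound

*Proof of Theorem 3.* We may assume $\alpha\le n/(4\kappa)$, since otherwise we are done. Set
$$\bar m=\Big\lfloor\frac{n}{4\alpha\kappa}\Big\rfloor,\qquad M=\Big\lfloor\log\frac{\bar m\alpha}{\varepsilon}\Big\rfloor,\qquad W=\Big\lfloor\log\frac\alpha\varepsilon\Big\rfloor,\qquad B=\frac{16\alpha}{\gamma}.$$
We have $\bar m\ge\max\{1,n/(8\alpha\kappa)\}$, $1\le\kappa\le k$ and $L\ge7$. Therefore
$$\frac L2\le W\le M,\qquad M+2\le\log\frac n\varepsilon,\qquad 2^M\ge\frac{n}{16k\varepsilon}.\tag{1}$$
We will show that $\Phi\le68B$.

**Profiles and decoys.** Let $V=\{Rn^{-z}:z=1,2,\dots\}$. A *profile* is a tuple $x=(x_0<\dots<x_M)$ of elements of $V$. It describes the single-state MDP whose reward takes values in $\{x_0,\dots,x_M\}$ and satisfies $\Pr(X\ge x_\ell)=2^{-\ell}$.

Fix any linear order on profiles, and always list MDPs with profiles in this order in the input. Together with the tie-breaking rule, each index then defines a strict linear order on profiles.

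For $j\in\{0,\dots,M\}$, call $y$ a *$j$-decoy* of $x$ if the two tuples interleave as
$$y_0<\dots<y_{j-1}<x_0<\dots<x_j<y_j<\dots<y_M<x_{j+1}<\dots<x_M .$$
Call $y$ an *$(M+1)$-decoy* of $x$ if $y_M<x_0$. For $j\le M$, the reward $Y$ of a $j$-decoy satisfies
$$\Pr(Y\ge x_\ell)=\begin{cases}2^{-j}&\text{if }\ell\le j,\\0&\text{if }\ell>j.\end{cases}\tag{2}$$
The reward of an $(M+1)$-decoy never reaches any $x_\ell$.

**Lemma 10.** *There are profiles $x$ and $y^0,\dots,y^{M+1}$, with $y^j$ a $j$-decoy of $x$, such that every index ranks some $y^j$ above $x$.*

*Proof.* Ramsey's theorem [Ram30] states that if the $s$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $s$-element subsets of one color.

Color each $(2M+2)$-element subset of $V$ by the $k$ orders on the profiles it contains, naming each profile by the positions of its elements in the subset. Let $V'$ be an infinite monochromatic set. Within $V'$, whether an index ranks a $j$-decoy of $x$ above $x$ depends only on the index and on $j$.

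Suppose that within $V'$ some index ranks every profile above all of its decoys. We construct a cycle, working first with tuples of rational numbers. Start from any tuple $u^{M+1}=u$. For $j=M,M-1,\dots,0$, choose a $j$-decoy $u^j$ of $u^{j+1}$ such that $u^j_j>u_M$. For $j=M$, every $M$-decoy has this property. For $j<M$, coordinates $j,\dots,M$ of $u^j$ may lie anywhere in the interval $(u^{j+1}_j,u^{j+1}_{j+1})$, and the right endpoint exceeds $u_M$.

At the end $u^0_0>u_M$, so $u$ is an $(M+1)$-decoy of $u^0$. Map the finitely many numbers used into $V'$ in an order-preserving way. The index now ranks
$$u\succ u^M\succ\dots\succ u^0\succ u,$$
which is impossible.

Hence every index has a $j$ for which it prefers all $j$-decoys within $V'$. To finish, choose $x$ with at least $M+1$ elements of $V'$ below it, above it, and between any two consecutive coordinates. Then $x$ has a $j$-decoy in $V'$ for every $j$. ∎

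For each index, choose one $y^j$ that it ranks above $x$. By (1), at most $\min\{k,M+2\}\le\kappa$ distinct decoys are chosen. Call $j\le M$ a *mark* if $y^j$ is chosen. There are at most $k$ marks.

**The instances.** Let $w_0,\dots,w_M\ge0$ be weights with sum at most $\gamma$. For a collection $S$ of MDPs with profiles, define
$$\mathrm{gain}(S)=\sum_{\ell=0}^M w_\ell\cdot\Pr(\text{some member of }S\text{ pays at least }x_\ell).$$
The gain of $m$ copies of $x$ is $G=\sum_\ell w_\ell\big(1-(1-2^{-\ell})^m\big)$.

**Lemma 11.** *For all such weights and every integer $1\le m\le\bar m$, some collection of at most $2\alpha m$ copies of chosen decoys has gain at least $G-\varepsilon$.*

*Proof.* The instance has $m$ copies of $x$, $\lfloor2\alpha m\rfloor$ copies of each chosen decoy, and one anchor. This is at most $1+m+2\alpha\kappa m\le4\alpha\kappa m\le n$ MDPs, and we pad with MDPs that pay nothing. The anchor pays $R-x_\ell$ with probability $w_\ell$, pays $R$ with probability $\rho-G$, and otherwise pays nothing. These probabilities are valid because $G\le\sum_\ell w_\ell\le\min\{\rho,1-\rho\}$.

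The other $n-1$ MDPs pay less than $R$ in total, so every feasible set contains the anchor. Distinct elements of $V$ differ by a factor of at least $n$. Thus a set $S$ of other MDPs pays at least $x_\ell$ in total exactly when one of its members does. It follows that the anchor together with $S$ succeeds with probability $\rho-G+\mathrm{gain}(S)$.

In particular, the anchor and the copies of $x$ form a $\rho$-feasible set of size $m+1\le2m$. So the heuristic activates at most $\lfloor2\alpha m\rfloor$ MDPs. In every ranking, at least that many decoys precede the first copy of $x$, so no copy of $x$ is activated. The activated set is $(\rho-\varepsilon)$-feasible, so its decoys have gain at least $G-\varepsilon$. ∎

**The marks are dense.** We now choose weights that exploit the gaps between marks.

**Lemma 12.** *Let $0\le b_0<b_1<\dots<b_t\le M$ be integers with $b_t-b_0\le W$. Suppose no mark lies strictly between two consecutive $b_i$. Then $\sum_{i=1}^t2^{b_i-b_{i-1}}\le B$.*

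*Proof.* Write $b=b_t$ and take $m=\min\{2^{b_0},\bar m\}$. The definitions of $W$ and $M$ give $\varepsilon\le\alpha m2^{-b}$. For $i=1,\dots,t$, put weight $\frac\gamma2 2^{b_i-b}$ on level $b_{i-1}+1$. All other weights are zero, and the total is at most $\gamma$.

Every weighted level $\ell$ has $m2^{-\ell}\le1$, so $1-(1-2^{-\ell})^m\ge m2^{-\ell}/2$. Hence
$$G\ \ge\ \frac\gamma8\,m2^{-b}\sum_{i=1}^t2^{b_i-b_{i-1}}.$$
Now consider a decoy with mark $j$. If $b_{i-1}+1\le j$, then $b_i\le j$ by assumption. By (2), the gain of this decoy is at most
$$2^{-j}\sum_{i:\,b_i\le j}\frac\gamma2 2^{b_i-b}\ \le\ \gamma2^{-b}.$$
Lemma 11 and a union bound give $G\le2\alpha m\gamma2^{-b}+\varepsilon\le2\alpha m2^{-b}$, where we used $\gamma\le\frac12$. Comparing the two bounds on $G$ proves the lemma. ∎

We record three consequences.

First, subdivide $[0,W]$ at its marks. Since $2^d\ge2d$ for positive integers $d$, Lemma 12 gives $B\ge2W\ge L$.

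Second, $2^W>\alpha/(2\varepsilon)>B$. By Lemma 12 with $t=1$, every subinterval of $[0,M]$ with integer endpoints and length $W$ has a mark in its interior. In particular, there is a mark.

Third, the smallest mark $j_1$ satisfies
$$L\,2^{j_1}\le B.\tag{3}$$
For $j_1=0$ this is the first consequence. For $j_1\ge1$, apply Lemma 11 with $m=1$ and $w_0=\gamma$, so that $G=\gamma$. Each chosen decoy reaches $x_0$ with probability at most $2^{-j_1}\le\frac12$. Using $1-p\ge4^{-p}$ for $p\in[0,\frac12]$, we get
$$\frac\varepsilon\gamma\ \ge\ (1-2^{-j_1})^{2\alpha}\ \ge\ 2^{-4\alpha2^{-j_1}}.$$
Thus $4\alpha2^{-j_1}\ge\log(\gamma/\varepsilon)\ge L/2$, which implies (3).

**Adding up the gaps.** List the marks together with $M$ in increasing order, without repetition. Let $d_1,\dots,d_s$ be the consecutive differences, so $s\le k$. Let $d_0=j_1+\log L$, and define $z>0$ by
$$(k+1)z=\sum_{i=0}^sd_i=M+\log L .$$
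By (1) and the inequality $16k\le4^{k+1}$, we have $g/4\le2^z\le g$.

By the second consequence, $d_i\le W$ for $i\ge1$. Lemma 12 and (3) then give $2^{d_i}\le B$ for all $i\ge0$. Some $d_i$ is at least $z$, so
$$B\ge g/4.\tag{4}$$

Next, split $d_1,\dots,d_s$ greedily into consecutive runs, each with sum at most $W$. Any two adjacent runs have sum more than $W$, so there are at most $1+2M/W$ runs. Applying Lemma 12 to each run and (3) to $d_0$ gives
$$\sum_{i=0}^s2^{d_i}\ \le\ B\Big(2+\frac{2M}W\Big)\ \le\ \frac{4B(k+1)z}{W}.$$
On the other hand, pad the $d_i$ with zeros to get $k+1$ numbers. Convexity gives
$$\sum_{i=0}^s2^{d_i}\ \ge\ \sum_{i=0}^k(2^{d_i}-1)\ \ge\ (k+1)(2^z-1).$$
The inequality $1-e^{-v}\ge v/(1+v)$ for $v\ge0$ implies $2^z-1\ge 2^z z/(2(1+z))$. Therefore
$$B\ \ge\ \frac{W(2^z-1)}{4z}\ \ge\ \frac{W2^z}{8(1+z)}\ \ge\ \frac{gL}{64\log 2g}.\tag{5}$$
Together, (4) and (5) give $\Phi\le68B=O(\alpha)$. ∎

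## B Proof of the Upper Bound

*Proof of Lemma 7.* The size bound is immediate from the algorithm. For the second statement, we may assume $A\ne[n]$.

The function $\mathbb E\min\{X/t,1\}$ is continuous and non-increasing in $t>0$. The function $\Pr(X\ge t)$ is left-continuous, non-increasing, and at most the first. Both tend to $0$ as $t\to\infty$. So both indices are finite, and the following hold.

1. For $t>0$, if $\sigma_p(X)\ge t$ then $\mathbb E\min\{X/t,1\}\ge p$, and if $\sigma_p(X)\le t$ then $\mathbb E\min\{X/t,1\}\le p$.
2. For $t>0$, if $q_p(X)\ge t$ then $\Pr(X\ge t)\ge p$.
3. For $t\ge0$, if $\sigma_p(X)\le t$ or $q_p(X)\le t$, then $\Pr(X>t)\le p$.

Let $\tau_j$ be the smallest value in $A_j$ of the index that selected $A_j$, and let $\tau^*=\max_{0\le j\le J}\tau_j$. Each $i\in T\setminus A$ was passed over at every step, so
$$\Pr(X_i>\tau_j)\le p_j\qquad\text{for }j=0,\dots,J.\tag{6}$$
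Let $Z_i=X_i\cdot\mathbf 1\{\tau_0<X_i\le\tau^*\}$. By (6), the probability that some $i\in T\setminus A$ has $X_i>\tau^*$ is at most $mp_J\le\varepsilon/2$. Outside this event, $X_i\le\min\{X_i,\tau_0\}+Z_i$ for all $i\in T\setminus A$.

**Typical rewards.** We claim that
$$\Pr\Big(\sum_{i\in T\setminus A}\min\{X_i,\tau_0\}>H\tau_0\Big)\le\frac\varepsilon4,\qquad \Pr\big(X(A_0\setminus T)<H\tau_0\big)\le\frac\varepsilon4.\tag{7}$$
Both bounds are trivial if $\tau_0=0$. Otherwise, let $U$ and $U'$ be the sums of $\min\{X_i/\tau_0,1\}$ over $T\setminus A$ and over $A_0\setminus T$. By the first fact, $\mathbb EU\le mp_0$ and $\mathbb EU'\ge4H$. For $v\in[0,1]$ we have $2^v\le1+v$ and $2^{-v}\le1-v/2$. Independence and Markov's inequality give
$$\Pr(U>H)\le2^{-H}e^{mp_0}\le\frac\varepsilon4,\qquad \Pr(U'<H)\le2^He^{-2H}\le2^{-H}\le\frac\varepsilon4 .$$
This proves (7).

**Rare rewards.** For each $j\ge1$, give every $i\in T\setminus A$ its own block of $\lceil2p_{j-1}/p_j\rceil$ MDPs from $A_j\setminus T$. The size of $A_j$ allows these blocks to be disjoint. Let $Y_i$ be the total reward of the blocks given to $i$.

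We claim that $Y_i$ stochastically dominates $Z_i$. Take $t>0$ with $\Pr(Z_i\ge t)>0$. Then $\tau^*>\tau_0$ and $\tau^*\ge t$, so there is a smallest $j\ge1$ with $\tau_j\ge t$. The event $Z_i\ge t$ implies $X_i>\tau_{j-1}$. For $j=1$ this follows from the definition of $Z_i$, and for $j>1$ it follows from $t>\tau_{j-1}$. By (6), $\Pr(Z_i\ge t)\le p_{j-1}$.

By the second fact, each member of $A_j$ pays at least $t$ with probability at least $p_j$. Since $p_{j-1}\le\frac12$,
$$\Pr(Y_i\ge t)\ \ge\ 1-e^{-2p_{j-1}}\ \ge\ p_{j-1}\ \ge\ \Pr(Z_i\ge t).$$

**Combining the parts.** The $Z_i$ are independent of each other and of $X(T\cap A)$, and the same holds for the $Y_i$. Therefore
$$\begin{aligned}
\Pr(X(T)\ge R)&\le\Pr\Big(X(T\cap A)+H\tau_0+\sum_iZ_i\ge R\Big)+\frac{3\varepsilon}4\\
&\le\Pr\Big(X(T\cap A)+H\tau_0+\sum_iY_i\ge R\Big)+\frac{3\varepsilon}4\\
&\le\Pr(X(A)\ge R)+\varepsilon .
\end{aligned}$$
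The last step uses (7) and the fact that $T\cap A$, $A_0\setminus T$ and the blocks are disjoint subsets of $A$. ∎

*Proof of Theorem 8.* On an exogenous instance, the distribution of the state sequence does not depend on the policy. So it suffices to bound the ratio in each reachable state. Fix such a state, and let $m\ge1$ be the size of its smallest $\rho$-feasible set. The set $[n]$ is also $\rho$-feasible, because rewards are non-negative.

We give two lists of at most $k$ indices. For each list, we describe the candidate for $m$, which is $(\rho-\varepsilon)$-feasible by Lemma 7, and we bound its size. The theorem follows by using the list with the better bound.

**Scale indices only.** Use $\sigma_{\theta_j}$ with $\theta_j=\frac\varepsilon2n^{-j/(k+1)}$ for $j=1,\dots,k$. If $m>n^{k/(k+1)}$, the candidate is $[n]$. Otherwise, take the smallest $j\ge1$ with $n^{j/(k+1)}\ge m$ and run Algorithm 1 with $J=0$ and $p_0=\theta_j$. Then $\theta_j\le\varepsilon/(2m)$ and $n^{j/(k+1)}\le mn^{1/(k+1)}$. In both cases, the ratio is $O(n^{1/(k+1)}L/\varepsilon)=O(gL/\varepsilon)$.

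**Scale and quantile indices.** Let
$$D=\lceil\log 2g\rceil,\qquad \theta_j=\frac{(2g)^{1-j}}{2+2g/L}.$$
Use $q_{\theta_j}$ for $2\le j\le h$, and use $\sigma_{\theta_j}$ for those $1\le j\le h$ with $j\equiv1\pmod D$. Here $h\ge1$ is the largest integer for which the number of indices, $h-1+\lceil h/D\rceil$, is at most $k$. By maximality,
$$k+1\le h+\Big\lceil\frac{h+1}D\Big\rceil\le(h+1)\Big(1+\frac1D\Big).$$
Since $g^{1/D}\le2$, it follows that $(2g)^{h+1}\ge g^{k+1}=nL/\varepsilon$. Hence $\theta_h\le L(2g)^{-h}\le2g\varepsilon/n$.

If $\theta_h>\varepsilon/(2m)$, then $n<4gm$ and the candidate is $[n]$.

Otherwise, let $a$ be the largest $j\le h$ with $j\equiv1\pmod D$ and $\theta_j\ge1/m$, or let $a=1$ if there is no such positive $j$. Let $b\le h$ be the smallest $j\ge a$ with $\theta_j\le\varepsilon/(2m)$. Run Algorithm 1 with the levels $\theta_a,\dots,\theta_b$, all of which are at most $\frac12$.

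The choice of $a$ gives $L/\theta_a\le\max\{mL,\ 2L+2g\}$. It also gives $a+D>h$ or $\theta_{a+D}<1/m$. In either case,
$$b-a\le\min\Big\{k,\ D+\Big\lceil\frac{L+1}{\log 2g}\Big\rceil\Big\}.$$
By Lemma 7, the ratio is $O(L+g+g(b-a))$. Finally, $L\le2\Phi$ because $\log 2g\le2g$. So the ratio is $O(\Phi+g\min\{k,\log 2g\})$. ∎

## C Proof of the Corollary

*Proof of Corollary 9.* We combine Theorems 3 and 8 with the bound $\alpha^*\le n$, which follows from activating every MDP.

(a) For fixed $\varepsilon$, both $g$ and $\Phi$ are $\Theta(n^{1/(k+1)})$, and $L/\varepsilon$ is constant. Also $n/\kappa\ge n/\log(n/\varepsilon)=\Omega(\sqrt n)=\Omega(n^{1/(k+1)})$.

(b) Since $g^{k+1}\ge1/\varepsilon$, we have $L\le(k+1)\log g$. For fixed $k$, this gives $\Phi=\Theta(g)$. Also $n/\kappa=\Theta(n)$.

(c) Here $1\le g\le(n/\varepsilon^2)^{1/\log(n/\varepsilon)}\le4$, so $\Phi=\Theta(L)$ and $g\log 2g=O(1)$. Also $n/\kappa\ge n/(\log n+\sqrt n)=\Omega(\sqrt n)=\Omega(L)$.

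(d) The upper bound follows from $g\le\Phi$. For the lower bound, if $k=1$ then $n/\kappa=n$. If $k\ge2$, then $L\le\log n$ gives
$$\kappa\Phi\le2\log n\cdot(n^2\log n)^{1/3}(1+\log n)=O(n),$$
and so $n/\kappa=\Omega(\Phi)$. ∎
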